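\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rk}{rk}

\title{Interleaved Windows and\\ Matroid Blocking Bandits beyond $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the matroid blocking bandits problem, a player pulls an independent set of arms in every round, and a pulled arm must rest for a fixed delay. Papadigenopoulos and Caramanis gave an asymptotic $(1-\frac1e)$-approximation and asked whether this factor is optimal. We show that it is not. For every matroid and all delays we obtain a polynomial-time asymptotic $\frac23$-approximation, and the factor rises to $1-2/\sqrt{d_{\min}}$ when the smallest delay $d_{\min}$ is large. The algorithm offers each arm randomly interleaved windows of rounds and places the plays by matroid intersection. Its analysis rests on a new sampling inequality for the union of a matroid with itself. With unknown rewards, the regret against the improved benchmark is $\Oh(\sqrt{krT\ln T})$ for $k$ arms and rank $r$. We also give approximation schemes for partition matroids and for matroids of bounded rank, and we prove that graphic matroids admit no such scheme unless $\mathrm{P}=\mathrm{NP}$.
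\end{abstract}

\section{Introduction}
In many repeated decision problems an action needs time to recover after it is used. The \emph{blocking bandits} of Basu et al.~\cite{BSSS19} model this by making an arm unavailable for some rounds after each play. Papadigenopoulos and Caramanis~\cite{PC21} combined this model with the matroid bandits of Kveton et al.~\cite{KWAEE14}, in which several arms are played at once.

\begin{problem}[Matroid Blocking Bandits (MBB) \cite{PC21}]
A matroid $\M$ of rank $r$ on a set $\A$ of $k$ arms is given by an independence oracle. Arm $i$ has a known integer delay $d_i\ge1$ and yields i.i.d.\ rewards in $[0,1]$ with mean $\mu_i$. In round $t$ the player chooses an independent set $\A_t$, and then observes and collects the rewards of its arms. Any two plays of arm $i$ must be at least $d_i$ rounds apart. The player seeks the largest expected total reward over an unknown horizon $T$.
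\end{problem}

Let $\OPT(T)$ be the maximum of $\sum_{t\le T}\sum_{i\in\A_t}\mu_i$ over feasible schedules. In the \emph{full-information} setting the means are known, and in the \emph{bandit} setting they are not. The main result of~\cite{PC21} is an efficient asymptotic $(1-\frac1e)$-approximation for every matroid. Its bandit version collects
\begin{equation}\label{eq:old}
\Big(1-\frac1e\Big)\OPT(T)-\Oh\big(k\sqrt{T\ln T}+k^2+d_{\max}r\big).
\end{equation}
The proof treats MBB as a case of \emph{Recurrent Submodular Welfare}, where a round pays an arbitrary monotone submodular function of the arms used. For that problem the factor $1-\frac1e$ is optimal unless $\mathrm P=\mathrm{NP}$~\cite{PC21}. Whether it is also optimal for MBB was left open there. We answer this question in the negative.

\subsection{Related Work}
To our knowledge, $1-\frac1e$ has remained the best factor for MBB with arbitrary rewards, even in rank one, where it is due to~\cite{BSSS19}. The rank-one problem is NP-hard~\cite{SST09}. For uniform matroids of rank $c$, Simchi-Levi et al.~\cite{SZZ21} obtain $1-\Oh(1/\sqrt c)$, and Papadigenopoulos et al.~\cite{PCS22} obtain $1-c^ce^{-c}/c!$. Both results allow more general recharging payoffs. An approximation scheme is noted in~\cite{PC21} for the case where the rank and all the delays are constant. Atsidakou et al.~\cite{APBCS21} treat general feasibility constraints and random delays.

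Random interleaving goes back to Kleinberg and Immorlica~\cite{KI18}. They also give an approximation scheme for one play per round when payoffs recharge concavely, an assumption that excludes blocking. Kleinberg and Mishra~\cite{KM26} give an approximation scheme for pinwheel scheduling, where the gaps between plays are bounded from above. Our scheme uses the device, familiar in this area, of treating short and long periods separately.

The work closest to our algorithm is that of Mendoza-Cadena et al.~\cite{MMNS26}. They use matroid intersection on pairs of an element and a round to schedule every element \emph{often enough}. We use the same ground set. Our constraint is a minimum separation between plays, which is not a matroid constraint, and we replace it by a random partition matroid.

Chekuri, Song and Zhang~\cite{CSZ24} bound the correlation gap of the $\ell$-fold union of a matroid by $1-\ell^\ell e^{-\ell}/\ell!$. This is the nearest relative of our sampling inequality, but it does not give our result (Remark~\ref{rem:blackbox}). Our proof uses the principal partition of a matroid (see~\cite{Fuj09}) and shares the gain among the elements in the manner of~\cite{DJK13}. Hathcock et al.~\cite{HJPSZ24} use the same partition, under the name of water levels, in primal-dual analyses of online assignment.

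\subsection{Our Contributions}
We keep the two-player view of~\cite{PC21}. Player A fixes when each arm may be used, without looking at the rewards, and Player B decides what to play. In~\cite{PC21}, Player A offers arm $i$ one round in every $d_i$. We instead offer a \emph{window} of $w$ consecutive rounds in every $d_i+w-1$, good for a single play. There are fewer offers, but Player B can now move conflicting plays apart, and the best way to do so is a weighted matroid intersection problem. Already $w=2$ gains more than it loses. Throughout, let
\[
d_{\min}=\min_i d_i\qquad\text{and}\qquad \alpha=\max\Big\{\frac23,\;1-\frac{2}{\sqrt{d_{\min}}}\Big\}.
\]
We call an algorithm \emph{efficient} if its first $T$ rounds take time polynomial in $T$ and the input size.

\begin{theorem}\label{thm:main}
In the full-information setting, the efficient algorithm \textsc{interleaved-windows} collects expected reward at least $\alpha\,\OPT(T)-14\sqrt{krT}$, for every matroid, all delays and every $T$.
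\end{theorem}

If $T$ is known, the additive term can be replaced by $3k$. Since the windows do not depend on the rewards, the factor carries over to the bandit setting. The result improves both terms of~\eqref{eq:old}.

\begin{theorem}\label{thm:bandit}
In the bandit setting, the efficient algorithm \textsc{windows-ucb} collects expected reward at least
\[
\alpha\,\OPT(T)-\Oh\big(\sqrt{krT\ln T}\big)
\]
for every $T\ge2$. The hidden constant is absolute.
\end{theorem}

For two classes of matroids, each of which contains the original blocking bandits problem, the factor can be brought arbitrarily close to one with no assumption on the delays.

\begin{theorem}\label{thm:ptas}
Fix $\epsilon>0$ and $r_0\ge 1$. For partition matroids, and for matroids of rank at most $r_0$, efficient algorithms collect expected reward at least $(1-\epsilon)\OPT(T)-\Oh(k)$ with full information and $(1-\epsilon)\OPT(T)-\Oh(k+\sqrt{krT\ln T})$ in the bandit setting. The hidden constants depend only on $\epsilon$ and $r_0$.
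\end{theorem}

This does not extend to all matroids.

\begin{theorem}\label{thm:hard}
There is a constant $\epsilon_0>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no efficient deterministic algorithm collects $(1-\epsilon_0)\OPT(T)-\mathrm{poly}(k)\,T^{1-\delta}$ for any fixed $\delta>0$. This holds even for graphic matroids with known $T$, unit rewards and delays in $\{3,7\}$. It holds for the expected reward of randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

Sections~\ref{sec:windows} and~\ref{sec:mbb} prove Theorems~\ref{thm:main} and~\ref{thm:bandit}. The other two theorems are proved in the Appendix.

\section{Preliminaries on Matroids and Submodular Functions}
We delete loops, since they can never be played. We write $x(S)=\sum_{i\in S}x_i$ and $[n]=\{1,\dots,n\}$.

\paragraph{Polytopes, unions and intersections.}
The following facts are classical; see~\cite{Sch03}. The convex hull of the independent sets of $\M$ is $\Po(\M)=\{z\ge0: z(F)\le\rk(F)\text{ for all }F\}$. For weights $\mu_i\in[0,1]$, the \emph{weighted rank} of $S$ is the largest weight of an independent subset of $S$. It equals
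\begin{equation}\label{eq:layer}
\int_0^1\rk\big(S\cap\{i:\mu_i>y\}\big)\,dy
\end{equation}
and is monotone and submodular in $S$.

\begin{theorem}[Matroid union]\label{thm:union}
Given matroids on a common ground set, the unions of one independent set from each are the independent sets of a matroid. For two copies of $\M$, its rank function is $\rk_2(S)=\min_{F\subseteq\A}\{2\rk(F)+|S\setminus F|\}$.
\end{theorem}

\begin{theorem}[Matroid intersection]\label{thm:inter}
For two matroids on a common ground set, $\Po(\M_1)\cap\Po(\M_2)$ is the convex hull of their common independent sets. A common independent set of maximum weight can be found in polynomial time.
\end{theorem}

\paragraph{Densities.}
The next lemma collects what we need from the principal partition. For $S\subseteq\A$ and $\lambda>0$, let $h^S_\lambda(F)=\lambda\rk(F)+|S\setminus F|$, where $F$ ranges over all subsets of $\A$.

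\begin{lemma}\label{lem:density}
For every $S\subseteq\A$ there are \emph{densities} $\rho_i(S)\ge0$, $i\in\A$, such that $F_\lambda=\{i:\rho_i(S)\ge\lambda\}$ is the unique largest minimizer of $h^S_\lambda$ for all $\lambda>0$. Moreover:
\begin{enumerate}
\item[(a)] $\rho_i(S)\ge1$ for $i\in S$, and $\rk(F_\lambda)=\sum_{i\in S\cap F_\lambda}1/\rho_i(S)$ for all $\lambda>0$.
\item[(b)] If $i\notin S$, $\ell$ is a positive integer and $\rho_i(S+i)>\ell$, then $\rho_i(S)\ge\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda\ge\lambda'>0$, and let $X$ and $Y$ minimize $h^S_\lambda$ and $h^S_{\lambda'}$ respectively. Submodularity of the rank gives
\[
h^S_\lambda(X\cap Y)+h^S_{\lambda'}(X\cup Y)\le h^S_\lambda(X)+h^S_{\lambda'}(Y)-(\lambda-\lambda')\big(\rk(X)-\rk(X\cap Y)\big).
\]
Hence $X\cup Y$ minimizes $h^S_{\lambda'}$, and
\begin{equation}\label{eq:span}
Y\text{ spans }X\text{ whenever }\lambda>\lambda'.
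\end{equation}
It follows that there is a unique largest minimizer $F_\lambda$ and that it shrinks as $\lambda$ grows. It is a flat, because taking the closure does not increase $h^S_\lambda$, and it is empty for $\lambda>|S|$. Put $\rho_i(S)=\sup(\{0\}\cup\{\lambda:i\in F_\lambda\})$. There are finitely many sets and $h^S_\lambda$ is continuous in $\lambda$. Therefore $F_\lambda=\{i:\rho_i(S)\ge\lambda\}$, and the set $F_{\lambda+}=\{i:\rho_i(S)>\lambda\}$ also minimizes $h^S_\lambda$.

(a) Adding an element of $S$ to a set never increases $h^S_1$, so $S\subseteq F_1$. The equality $h^S_\lambda(F_\lambda)=h^S_\lambda(F_{\lambda+})$ reads
\[
\rk(F_\lambda)-\rk(F_{\lambda+})=|\{i\in S:\rho_i(S)=\lambda\}|/\lambda .
\]
Summing over the density values that are at least a given $\lambda$ proves the formula.

(b) Suppose that the largest minimizer $Y$ of $h^S_\ell$ avoids $i$. As $h^S_\ell$ is integer valued, every set containing $i$ has value at least $h^S_\ell(Y)+1$. Passing from $S$ to $S+i$ adds one to the value of each set avoiding $i$ and leaves the other values unchanged. So $Y$ minimizes $h^{S+i}_\ell$ as well. Since $Y$ is a flat, \eqref{eq:span} applied to $S+i$ shows that no minimizer of $h^{S+i}_\lambda$ with $\lambda>\ell$ contains $i$. Thus $\rho_i(S+i)\le\ell$.
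\end{proof}

\paragraph{Correlated sampling.}
We also use a combination of two standard comparisons for submodular functions; compare~\cite{FMV11,PCS22}.

\begin{lemma}\label{lem:bundle}
Let $f$ be submodular on a finite set that is partitioned in two ways, into \emph{groups} and into \emph{bundles}. Let $X$ contain at most one element of each group, independently across groups, and let each element lie in $X$ with probability $\theta$. Let $Y$ be a union of bundles, each included independently with probability $\theta$. Then $\E f(X)\ge\E f(Y)$.
\end{lemma}
\begin{proof}
Let $Z$ contain each element independently with probability $\theta$. If $g$ is submodular on $W=\{e_1,\dots,e_m\}$ and $g(\emptyset)=0$, then
\[
\theta\, g(W)\le\E g(Z\cap W)\le\theta\sum_j g(\{e_j\}).
\]
Indeed, the middle term is $\theta$ times the sum of the expected marginal values of $e_j$ over $Z\cap\{e_1,\dots,e_{j-1}\}$. Each of these lies between the marginal values of $e_j$ over $\{e_1,\dots,e_{j-1}\}$ and over $\emptyset$.

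Now change $X$ into $Z$ one group at a time, and then $Z$ into $Y$ one bundle at a time. In each step, condition on the current set $R$ outside the group or bundle $W$, and take $g(\cdot)=f(R\cup\cdot)-f(R)$. The expectation never increases, by the right inequality for groups and by the left inequality for bundles.
\end{proof}

\section{Interleaved Windows}\label{sec:windows}
Our benchmark is the linear program of~\cite{PC21}, normalized to one round:
\begin{equation}\label{eq:LP}
\Lambda=\max\Big\{\sum_i\mu_iz_i\;:\;z\in\Po(\M),\ z_i\le 1/d_i\text{ for all }i\Big\}.\tag{LP}
\end{equation}

\begin{lemma}\label{lem:LP}
We have $\Lambda\le\min\{r,k/d_{\min}\}$ and $\OPT(T)\le T\Lambda+k$.
\end{lemma}
\begin{proof}
The first bound is immediate. For the second, delete the last play of each arm from an optimal schedule, at a cost of at most $k$. Arm $i$ is now played at most $T/d_i$ times, so the vector of playing frequencies is feasible for~\eqref{eq:LP}.
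\end{proof}

\begin{definition}[Windows and plans]\label{def:plan}
Fix a positive integer $w$. Each arm $i$ with $d_i\ge2$ independently draws a uniform residue modulo $d_i+w-1$. Its \emph{windows} are the intervals $\{s,\dots,s+w-1\}$ with $s$ in that residue class. The windows of an arm with $d_i=1$ are the single rounds.

A \emph{plan} for an interval $H$ of rounds is a sequence of independent sets $(\A_t)_{t\in H}$ such that every play of an arm lies in one of its windows that is contained in $H$, and no arm is played twice in one of its windows. Let $V_H$ be the maximum of $\sum_{t\in H}\mu(\A_t)$ over all plans.
\end{definition}

\begin{remark}\label{rem:blackbox}
With $w=2$, an arm of delay $2$ is offered at only $\frac23$ of its maximum rate. Multiplying this loss by the correlation gap $1-2e^{-2}$ of a two-fold union~\cite{CSZ24} gives less than $\frac12$. The two losses have to be bounded together. We will see that, in the worst case, contention adds nothing to the loss of rate.
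\end{remark}

\subsection{Correctness and approximation guarantee}

\begin{fact}\label{fact:feasible}
Plans for disjoint intervals together form a feasible schedule. An optimal plan for $H$ can be computed in time polynomial in the input size and the number of windows contained in $H$.
\end{fact}
\begin{proof}
Rounds in different windows of arm $i$ are at least $d_i$ apart, and a window is contained in at most one of the intervals. This proves feasibility.

Consider the pairs $(i,t)$ with $t$ in a window of $i$ contained in $H$. The plans are the common independent sets of two matroids on these pairs. The first is a direct sum of restrictions of $\M$, one per round. The second is the partition matroid that allows one pair per window. So Theorem~\ref{thm:inter} applies. If there are $n$ windows, only the first $n$ rounds of each are needed, because a later play can be moved to one of these rounds in which nothing else is played.
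\end{proof}

The following sampling inequality is the core of the paper.

\begin{lemma}\label{lem:key}
Let $z\in\Po(\M)$ satisfy $z_i\le\frac12$ for all $i$. Let $S$ contain each $i$ independently with probability at least $2z_i/(1+z_i)$. Then $\E\rk_2(S)\ge\frac43\,z(\A)$.
\end{lemma}
\begin{proof}
By monotonicity we may assume that the probabilities equal $2z_i/(1+z_i)$. Define
\[
\psi(s)=\begin{cases}0,& s<2,\\ s/6,&2\le s\le4,\\ 2/3,&s>4,\end{cases}
\qquad\qquad
u(s)=\frac1{\max\{2,s\}}-\frac{\psi(s)}s\ \ge 0\quad(s\ge1).
\]

\emph{Sharing the rank among the elements.} Fix $S$ and write $\rho_i=\rho_i(S)$. Theorem~\ref{thm:union} and Lemma~\ref{lem:density}(a) give
\[
\tfrac12\rk_2(S)=\rk(F_2)+\tfrac12|S\setminus F_2|=\sum_{i\in S}\frac1{\max\{2,\rho_i\}}.
\]
For each $\lambda$ we also have $z(F_\lambda)\le\rk(F_\lambda)=\sum_{i\in S\cap F_\lambda}1/\rho_i$. Take $\frac13$ times this inequality at $\lambda=2$, and add $\frac16$ times its integral over $\lambda\in[2,4]$. The result is
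\[
\sum_{i\in\A}z_i\psi(\rho_i)\le\sum_{i\in S}\frac{\psi(\rho_i)}{\rho_i}.
\]
Consequently,
\begin{equation}\label{eq:share}
\tfrac12\rk_2(S)\ge\sum_{i\in S}u(\rho_i)+\sum_{i\in\A}z_i\psi(\rho_i).
\end{equation}

\emph{The share of one element.} Fix $i$ and put $p=2z_i/(1+z_i)$, so that $p\le\frac23$ and $p=(2-p)z_i$. Condition on $S-i$, and let $a=\rho_i(S-i)$ and $b=\rho_i(S+i)$. The terms of~\eqref{eq:share} indexed by $i$ have conditional expectation $z_i\Gamma$, where
\[
\Gamma=(2-p)\,u(b)+p\,\psi(b)+(1-p)\,\psi(a).
\]
It suffices to show that $\Gamma\ge\frac23$. For $2\le b\le4$, the first two terms of $\Gamma$ sum to
\[
\phi(b)=(2-p)\Big(\frac1b-\frac16\Big)+\frac{pb}6 .
\]
The lower bounds on $a$ in the following cases come from Lemma~\ref{lem:density}(b).
\begin{itemize}
\item If $b<2$, then $\Gamma\ge(2-p)/2\ge\frac23$.
\item If $b=2$, then $\Gamma\ge\phi(2)=\frac23$.
\item If $2<b\le3$, then $a\ge2$. On $[2,3]$ we have $\phi'\le-\frac4{27}+\frac19<0$. Hence
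\[
\Gamma\ge\phi(3)+\frac{1-p}3=\frac{1+p}3+\frac{1-p}3=\frac23.
\]
\item If $3<b\le4$, then $a\ge3$, so $\Gamma\ge\phi(b)+\frac{1-p}2$. This bound is affine in $p$. At $p=0$ it equals $\frac2b+\frac16\ge\frac23$. At $p=\frac23$ it equals $\frac4{3b}+\frac b9-\frac1{18}\ge\frac4{3\sqrt3}-\frac1{18}>\frac23$.
\item If $b>4$, then $a\ge4$, so $\psi(a)=\psi(b)=\frac23$ and $\Gamma\ge\frac23$.\qedhere
\end{itemize}
\end{proof}

To turn the inequality into a schedule, we give each round half of every window that covers it.

\begin{lemma}\label{lem:two}
For $w=2$ and every interval $H$, we have $\E V_H\ge\frac23(|H|-2)\Lambda$.
\end{lemma}
\begin{proof}
Let $z$ be optimal for~\eqref{eq:LP}. Replace each arm $i$ of delay $1$ by two parallel copies, each with weight $\mu_i$ and coordinate $z_i/2$. Every other arm is its own single copy. This gives a matroid $\M'$ and a point $z'\in\Po(\M')$ of weight $\Lambda$ whose coordinates are at most $\frac12$.

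Let $t$ be a round of $H$ other than the first and the last. All windows containing $t$ lie in $H$. Let $S_t$ consist of all copies of the arms that have such a window. Copies of arms of delay $1$ always belong to $S_t$. Every other arm belongs to it independently with probability $2/(d_i+1)\ge2z_i/(1+z_i)$.

Let $U_t\subseteq S_t$ be a union of two independent sets of $\M'$ of maximum weight. Apply~\eqref{eq:layer} to the two-fold union of $\M'$, and apply Lemma~\ref{lem:key} to the restriction of $\M'$ to $\{i:\mu_i>y\}$. This yields
\[
\E\mu(U_t)\ge\frac43\int_0^1z'(\{i:\mu_i>y\})\,dy=\frac43\Lambda.
\]

Let $x_{i,t}$ be half the number of copies of $i$ in $U_t$, and put $x_{i,t}=0$ in the two end rounds. For each $t$, the vector $(x_{i,t})_i$ is the average of two independent sets of $\M$. Each window has total $x$-value at most $1$, since it has either two entries of at most $\frac12$ or one entry of at most $1$. So $x$ lies in the polytopes of both matroids from the proof of Fact~\ref{fact:feasible}. Theorem~\ref{thm:inter} gives $V_H\ge\frac12\sum_t\mu(U_t)$, and we take expectations.
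\end{proof}

\subsection{Long delays}
For longer windows we compare the best plan with a queue whose customers are whole independent sets. The queue is analyzed by the classical quadratic drift argument~\cite{Kin62}.

\begin{lemma}\label{lem:long}
Let $d=d_{\min}>4$ and $w=\lceil\sqrt d/2\rceil$. For every interval $H$, we have $\E V_H\ge(1-2/\sqrt d)(|H|-w)\Lambda$.
\end{lemma}
\begin{proof}
Put $\kappa=d/(d+w-1)$ and $v=2w-1$. We first prove that
\begin{equation}\label{eq:piece}
\E V_H\ge n(\kappa-1/v)\Lambda\qquad\text{if }|H|=n+w-1\text{ and }1\le n\le d.
\end{equation}
Number the rounds of $H$ from $1$. Each arm $i$ has at most one window contained in $H$. It starts at a given $s\in[n]$ with probability $1/(d_i+w-1)\ge\kappa/d_i$. An optimal vertex $z$ of~\eqref{eq:LP} is rational, so it is the average of the indicator vectors of some independent sets $B_1,\dots,B_N$, with repetitions allowed.

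\emph{Jobs.} A \emph{job} is a triple $(i,j,s)$ with $j\in[N]$, $i\in B_j$ and $s\in[n]$. Its weight is $\mu_i$. Call a set of jobs \emph{schedulable} if each job $(i,j,s)$ can be given a round in $\{s,\dots,s+w-1\}$ so that the jobs of each round have distinct arms forming an independent set. The schedulable sets form a union of matroids, one per round. Let $f$ be its weighted rank function.

If arm $i$ has a window starting at $s\in[n]$, let it select at most one job, choosing each $(i,j,s)$ with probability $\kappa(d_i+w-1)/N$. These probabilities sum to $\kappa(d_i+w-1)z_i\le1$. The set $X$ of selected jobs satisfies $V_H\ge f(X)$, and it contains each job with probability $\kappa/N$. Apply Lemma~\ref{lem:bundle}, grouping the jobs by $i$ and bundling them by $(j,s)$. We get $\E V_H\ge\E f(Y)$, where $Y$ describes the following process: in each round $s\in[n]$, each set $B_j$ arrives independently with probability $\kappa/N$.

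\emph{The queue.} Serve these arrivals by a first-in first-out queue with room for $w$ sets. In each round, admit as many arrivals as fit, chosen uniformly at random. Then play and remove the first set in the queue, if there is one. Every admitted set is played within its window, so $f(Y)$ is at least the total admitted weight.

In round $s$, let $a_s$ be the number of arrivals, $D_s$ the number of rejections, and $Q_s$ the queue length after service, with $Q_0=0$. Put $W_s=Q_{s-1}+a_s-1$. If $D_s=0$, then $Q_s=\max\{W_s,0\}$. Otherwise $Q_s=w-1$ and $W_s=w-1+D_s$. In both cases
\[
Q_s^2+vD_s\le W_s^2.
\]
The variable $a_s$ is independent of $Q_{s-1}$, with mean $\kappa\le1$ and variance at most $\kappa$. Therefore
\[
\E W_s^2\le\E\big(Q_{s-1}-(1-\kappa)\big)^2+\kappa\le\E Q_{s-1}^2+(1-\kappa)^2+\kappa\le\E Q_{s-1}^2+1.
\]
Summing over $s\in[n]$ gives $\sum_s\E D_s\le n/v$. So at least $n(\kappa-1/v)$ sets are admitted in expectation. By symmetry, all indices $j$ have the same expected number of admissions. The average of $\mu(B_j)$ is $\Lambda$, which proves~\eqref{eq:piece}.

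\emph{General intervals.} Since $|v-\sqrt d|\le1$, we have
\[
\kappa\Big(\kappa-\frac1v\Big)\ge1-2(1-\kappa)-\frac1v\ge1-\frac{v-1}d-\frac1v
=1-\frac2{\sqrt d}+\frac1d-\frac{(v-\sqrt d)^2}{vd}\ge1-\frac2{\sqrt d}.
\]
Cut $H$ into pieces of $d+w-1$ rounds and one shorter piece. Plans for the pieces combine into a plan for $H$. By~\eqref{eq:piece}, a full piece earns at least $(1-2/\sqrt d)\Lambda$ per round. The shorter piece earns at least this much for all but at most $w-1$ of its rounds.
\end{proof}

\section{Matroid Blocking Bandits}\label{sec:mbb}
Set $w=2$ if $d_{\min}\le36$, and $w=\lceil\sqrt{d_{\min}}/2\rceil$ otherwise. In both cases $w\le2d_{\min}$. Lemmas~\ref{lem:LP}, \ref{lem:two} and~\ref{lem:long} give
\begin{equation}\label{eq:both}
w\Lambda\le2k\qquad\text{and}\qquad \E V_H\ge\alpha(|H|-w)\Lambda\quad\text{for every interval }H.
\end{equation}
If $T$ and the means are known, an optimal plan for $H=[T]$ thus earns at least $\alpha\,\OPT(T)-3k$ in expectation.

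For unknown $T$ we divide time into \emph{phases} $j=1,2,\dots$. Phase $j$ consists of $\nu=\lceil k/(rw)\rceil$ consecutive \emph{epochs} of $wj$ rounds each. An epoch of phase $j$ contains at most $2j$ windows of each arm.

\subsection{The full-information setting}

\begin{algorithm}[\textsc{interleaved-windows}]
Draw the windows of Definition~\ref{def:plan}. At the start of each epoch, compute a plan of maximum mean reward for the epoch, and follow it.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is feasible and efficient by Fact~\ref{fact:feasible}. If $T<k/r$, then $\OPT(T)\le rT\le\sqrt{krT}$ and the bound is trivial. So assume $T\ge k/r$, that is, $k\le\sqrt{krT}$.

Let round $T$ belong to phase $J$. Then $T\ge\nu wJ(J-1)/2\ge(k/r)(J-1)^2/2$, and so
\begin{equation}\label{eq:J}
kJ\le k+\sqrt{2krT}\le(1+\sqrt2)\sqrt{krT}.
\end{equation}
At most $\nu J$ epochs end by round $T$, and they cover at least $T-wJ$ rounds. Also $\nu w\Lambda\le(k/r+w)\Lambda\le3k$. Summing~\eqref{eq:both} over these epochs and using Lemma~\ref{lem:LP}, we obtain
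\begin{equation}\label{eq:sum}
\sum_H\E V_H\ge\alpha(T-wJ-\nu wJ)\Lambda\ge\alpha\,\OPT(T)-k-5kJ\ge\alpha\,\OPT(T)-14\sqrt{krT}.
\end{equation}
The remaining rounds have nonnegative reward.
\end{proof}

\begin{remark}
The factor $\frac23$ is tight for this algorithm. A single arm of delay $2$ is played once in three rounds, while the optimum plays it once in two.
\end{remark}

\subsection{The bandit setting and regret analysis}

\begin{algorithm}[\textsc{windows-ucb}]
Use the same windows and epochs. At the start of an epoch whose last round is $\tau$, let $n_i$ be the number of earlier plays of arm $i$ and $\hat\mu_i$ their average reward. Put
\[
\bar\mu_i=\min\big\{1,\ \hat\mu_i+\sqrt{2\ln(\tau)/n_i}\big\},
\]
with $\bar\mu_i=1$ if $n_i=0$. Follow a plan that is optimal for the weights $\bar\mu$.
\end{algorithm}

The analysis is the usual optimism argument~\cite{ACF02,KWAS15}, with the indices frozen during each epoch. We state it for arbitrary families of plans, because the Appendix uses it again.

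\begin{lemma}\label{lem:ucb}
Fix a division of time into epochs and a nonempty family of plans for each epoch, such that any choice of one plan per epoch is feasible. Suppose that, in the epochs ending by round $T$, no plan plays an arm more than $m\ge1$ times. Over these epochs, choosing plans by $\bar\mu$ instead of $\mu$ loses $\Oh(km+\sqrt{krT\ln T})$ in expectation.
\end{lemma}
\begin{proof}
A plan is chosen before the rewards of its epoch are drawn, so we may count each play at its mean. In a given epoch, let arm $i$ be played $m_i^*$ times by a $\mu$-optimal plan and $m_i$ times by the chosen plan. Since $\sum_im_i\bar\mu_i\ge\sum_im_i^*\bar\mu_i$, the loss in the epoch is
\[
\sum_i(m_i^*-m_i)\mu_i\le\sum_i(m_i-m_i^*)(\bar\mu_i-\mu_i).
\]
Every term on the right is at most $m$.

Call $i$ \emph{bad} in the epoch if $n_i\ge1$ and $|\hat\mu_i-\mu_i|>\sqrt{2\ln(\tau)/n_i}$. By Hoeffding's inequality and a union bound over the value of $n_i$, this has probability at most $2\tau^{-3}$. Different epochs have different $\tau$, so the terms of bad arms contribute $\Oh(km)$ in expectation altogether.

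If $i$ is not bad, then $\bar\mu_i\ge\mu_i$, and its term is at most $m_i\min\{1,2\sqrt{2\ln(T)/n_i}\}$. The epochs that start with $n_i<m$ contain at most $2m$ plays of $i$ in total. In any other epoch, the $s$-th play of $i$ overall satisfies $s\le n_i+m\le2n_i$, so it is charged at most $4\sqrt{\ln(T)/s}$. If $i$ is played $N_i$ times by round $T$, its total charge is thus at most $2m+8\sqrt{N_i\ln T}$. Since $\sum_iN_i\le rT$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
As before, assume $T\ge k/r$. Condition on the windows, which are independent of the rewards, and apply Lemma~\ref{lem:ucb} with $m=2J$. The expected reward is at least $\sum_H\E V_H-\Oh(kJ+\sqrt{krT\ln T})$. Now use~\eqref{eq:J} and~\eqref{eq:sum}.
\end{proof}

\section*{Conclusion and Further Directions}
The threshold $1-\frac1e$ of Recurrent Submodular Welfare does not apply to MBB. Unless $\mathrm{RP}=\mathrm{NP}$, the best asymptotic factor for general matroids lies between $\frac23$ and $1-\epsilon_0$. We have not determined it. One possible route past $\frac23$ is to let the window length depend on the arm. It would also be interesting to know whether laminar matroids admit an approximation scheme, and whether the loss of order $1/\sqrt{d_{\min}}$ can be reduced.

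\appendix
\section{Matroid Blocking Bandits: Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:ptas}}
We first treat matroids of rank $r\le r_0$. Assume $\epsilon<1$ and let $q=\lceil7/\epsilon\rceil$. For a positive integer $D$, define the integers
\[
b=qD,\qquad K=2D^2r^2,\qquad P=2^{Kb},\qquad n=q^3P^2,\qquad L=\Big(1+\frac2q\Big)n(b+D),\qquad D^+=qL.
\]
Let $D_0=1$ and $D_{h+1}=D_h^+$.

\paragraph{The algorithm.}
Draw $h$ uniformly from $\{0,\dots,q-1\}$ and use the parameters of $D=D_h$. All of them are bounded in terms of $\epsilon$ and $r_0$. Call arm $i$ \emph{short} if $d_i\le D$ and \emph{long} if $d_i>D^+$, and discard the other arms. Divide time into epochs of $L$ rounds. A long arm $i$ is \emph{offered} in every $m_i$-th epoch, with an independent uniform offset, where $m_i=\lceil d_i/L\rceil+1$. Since $d_i>qL$,
\begin{equation}\label{eq:offer}
1/m_i\ge(1-2/q)L/d_i .
\end{equation}

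In this proof, a plan for an epoch is any feasible schedule of $L$ rounds that uses only short arms and offered long arms, and uses no short arm in its last $D$ rounds. Any sequence of plans is feasible, because at least $d_i$ rounds lie between two epochs that offer a long arm $i$. The algorithm finds a best plan for each epoch by enumerating at most $(k+1)^{rL}$ candidates.

\paragraph{Simplifying the optimum.}
Fix an optimal schedule for $T$ rounds. Delete the discarded arms and the last play of each long arm, and let $R_h$ be the remaining reward. Each arm is discarded for at most one $h$, so
\begin{equation}\label{eq:Rh}
\E R_h\ge(1-1/q)\OPT(T)-k.
\end{equation}
From now on fix $h$. Each long arm $i$ is played at most $T/d_i$ times.

We may assume that at most $K$ distinct short arms are used. To see this, fix a delay $\delta\le D$. For $j=1,\dots,2Dr$, let $C_j$ be a maximum-weight basis of the arms of delay $\delta$ outside $C_1\cup\dots\cup C_{j-1}$. Suppose that an arm $e$ of delay $\delta$ outside all the $C_j$ is played in round $t$. Fewer than $2Dr$ arms are played at distance less than $D$ from $t$, so some $C_j$ contains none of them. The arms of $C_j$ with weight at least $\mu_e$ span $e$, whereas $\A_t-e$ does not. Hence one of these arms is not spanned by $\A_t-e$. It can replace $e$ in round $t$ without harming feasibility or reward. Repeating this for all such plays and all $\delta\le D$ leaves at most $D\cdot2Dr\cdot r=K$ short arms.

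Cut the schedule into $N=\lceil T/b\rceil$ \emph{blocks} of $b$ rounds, padding the last one. The \emph{pattern} of a block is its schedule of short arms, so at most $P$ patterns occur. Let $\varphi_\pi$ be the fraction of blocks with pattern $\pi$. List every block $n$ times, and let $B_j$ be the set of long arms in the $j$-th entry of the list, for $j\in[nN]$. A long arm $i$ is played at most once per block and belongs to at most $nT/d_i\le nNb/d_i$ of the sets $B_j$.

\paragraph{A good plan for one epoch.}
For each pattern $\pi$ that occurs, lay out $\lceil n\varphi_\pi+n/(qP)\rceil$ copies of $\pi$, each followed by $D$ empty rounds. There are at most $n+n/q+P\le(1+2/q)n$ copies, so they fit in an epoch. This layout is a plan. Its reward is at least $n$ times the average reward of the short arms in a block.

It remains to add long arms. A \emph{job} is a pair $(i,j)$ with $i\in B_j$, of weight $\mu_i$. Call a set of jobs \emph{schedulable} if the jobs can be added to rounds of the layout so that each round holds distinct arms forming an independent set. Delays are ignored in this definition. The schedulable sets form a union of matroids, one per round, each obtained by contracting the short arms of that round. Let $f$ be its weighted rank function.

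Put $\theta=(1-2/q)/N$. By~\eqref{eq:offer} and $nb\le L$, the number of jobs of arm $i$ times $\theta$ is at most $1/m_i$. So the offered arms can independently select at most one job each, in such a way that every job is selected with probability $\theta$. If $X$ is the set of selected jobs, some plan adds reward $f(X)$ to the layout. By Lemma~\ref{lem:bundle}, $\E f(X)\ge\E f(Y)$, where $Y$ activates each entry $j$, with all its jobs, independently with probability $\theta$.

If the active entries with pattern $\pi$ do not outnumber the copies of $\pi$, each can be placed in its own copy. Given that an entry with pattern $\pi$ is active, the number of other active entries with this pattern has mean at most $n\varphi_\pi$ and variance at most $n$. By Chebyshev's inequality, this number reaches $n\varphi_\pi+n/(qP)$ with probability at most $q^2P^2/n=1/q$. Otherwise all active entries with pattern $\pi$ fit. Therefore
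\[
\E f(Y)\ge\Big(1-\frac1q\Big)\theta\sum_{j\in[nN]}\mu(B_j),
\]
which is at least $(1-3/q)n$ times the average reward of the long arms in a block.

The best plan thus has expected reward at least $(1-3/q)nR_h/N$. Since $Nb\le T+b$, this is at least $(1-6/q)R_h/(T+b)$ per round of the epoch. The epochs ending by round $T$ cover at least $T-L$ rounds, and $R_h\le rT$. So they earn at least $(1-6/q)R_h-r(L+b)$. By~\eqref{eq:Rh}, the algorithm collects $(1-\epsilon)\OPT(T)-\Oh(k)$ in expectation. For the bandit setting, condition on $h$ and the offsets and apply Lemma~\ref{lem:ucb} with $m=L$.

\paragraph{Partition matroids.}
A partition matroid is a direct sum of uniform matroids, and each part is a separate instance. For parts of rank $c\le1/\epsilon^2$ we use the scheme above.

For larger parts we follow~\cite{PCS22}, taking $w=1$ in Definition~\ref{def:plan} and epochs of one round. Yan~\cite{Yan11} shows the following. If $z\in[0,1]^k$, $\sum_iz_i\le c$, and each $i$ is sampled independently with probability $z_i$, then the heaviest subset of at most $c$ sampled elements has expected weight at least $(1-c^ce^{-c}/c!)\sum_i\mu_iz_i$. Here $c^ce^{-c}/c!\le1/\sqrt{2\pi c}\le\epsilon$. By monotonicity each round earns at least $(1-\epsilon)\Lambda$ in expectation, and Lemmas~\ref{lem:LP} and~\ref{lem:ucb} apply with $m=1$.

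Finally, add the guarantees of the parts. If part $j$ has $k_j$ arms and rank $r_j$, the additive terms sum as claimed because $\sum_j\sqrt{k_jr_j}\le\sqrt{kr}$.\qed

\subsection{Hardness of approximation}
We reduce from the following form of Petrank's gap theorem for coloring~\cite{Pet94}.

\begin{theorem}[\cite{FHKS02}]\label{thm:col}
There is $\gamma>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a $\gamma$-fraction of the edges monochromatic.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $G=(V,E)$ be $5$-regular with $n$ vertices. Add a vertex $o$ and a \emph{spoke} $ov$ for each $v\in V$. Let $\M$ be the graphic matroid of the new graph, so that $k=7n/2$. Spokes have delay $3$, edges of $G$ have delay $7$, and all rewards equal $1$. Let $T$ be a multiple of $21$. No schedule earns more than $\sigma T$, where $\sigma=\sum_i1/d_i=29n/42$.

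\emph{Completeness.} Suppose that $G$ has a proper coloring with colors $0,1,2$. By Vizing's theorem, $E$ splits into matchings $E_0,\dots,E_6$, some possibly empty. In round $t$, play $E_{t\bmod7}$ and the spokes of the vertices of color $t\bmod3$. Each played edge of $G$ has an endpoint whose spoke is not played, and that endpoint is a leaf. So the played set is a forest, and $\OPT(T)=\sigma T$.

\emph{Soundness.} Suppose that every $3$-coloring leaves at least $\gamma|E|$ edges monochromatic, and fix a feasible schedule. Call arm $i$ \emph{idle} in round $t$ if it is played in none of the rounds $t-d_i+1,\dots,t$. The plays of $i$ start disjoint intervals of $d_i$ non-idle rounds. So if $i$ is idle in $\ell_i$ rounds of $[T]$, it is played at most $(T-\ell_i)/d_i+1$ times.

Cut $[T]$ into blocks of $21$ rounds. Call an arm \emph{regular} in a block if it is never idle there. A regular arm $i$ is played in all rounds of the block that belong to some residue class modulo $d_i$. Color each vertex that has a regular spoke by the residue of that spoke, and color the other vertices arbitrarily.

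If $uv$ is monochromatic, the arms $ou$, $ov$ and $uv$ cannot all be regular. Otherwise the Chinese remainder theorem would give a round of the block in which this triangle is played. Each arm lies in at most five such triangles, so every block has at least $\gamma|E|/5=\gamma n/2$ irregular arms. Hence $\sum_i\ell_i\ge\gamma nT/42$, and
\[
\OPT(T)\le\sigma T-\frac{\gamma nT}{294}+k=\Big(1-\frac\gamma{203}\Big)\sigma T+k.
\]

\emph{The gap.} Let $\epsilon_0=\gamma/500$. Choose $T$ polynomial in $n$ and large enough that both $k$ and the additive term of the algorithm are at most $\epsilon_0\sigma T/4$. On a $3$-colorable graph, the algorithm falls short of $\sigma T$ by at most $\frac54\epsilon_0\sigma T$ in expectation. By Markov's inequality, it earns at least $(1-2\epsilon_0)\sigma T$ with probability at least $\frac38$, and with certainty if it is deterministic. On a graph of the second kind, no schedule earns that much. The algorithm therefore distinguishes the two cases of Theorem~\ref{thm:col}.
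\end{proof}

\end{document}
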